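\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Val}{\mathrm{Val}}
\begin{document}
\title{Simple Recursive Games with Three Players:\\ Tight Comparison Bounds for Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An equilibrium of a two-player zero-sum simple recursive game with $n$ terminals can be found with $O(n)$ comparisons of payoffs. We show that this bound does not extend to three players, and we determine what replaces it. For every fixed number $k\ge3$ of players, finding a pure Nash equilibrium, in strategies that may depend on the history, takes $\Theta(n\log n)$ comparisons deterministically and $\Theta(n\log\log n)$ expected comparisons with randomization. Yet an equilibrium always exists, and its play can be verified with $O(n)$ comparisons. Both lower bounds hold for acyclic three-player games with $O(n\log n)$ arcs, even if only the outcome has to be reported. The two-player non-zero-sum case remains open.
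\end{abstract}

\section{Introduction}
An algorithm that solves a game by comparing its payoffs can always begin by sorting them. Whether it has to do so depends on the solution concept. For two-player zero-sum games on graphs, an equilibrium for a given starting position needs no more comparisons than a median, up to a constant factor. We study what happens when a third player joins the game.

\subsection{Simple Recursive Games}
In a \emph{simple recursive game}, players Max and Min move a token along the arcs of a digraph, each choosing the move at his own positions. If the token reaches a terminal, Min pays Max the real number written there. Nothing is paid for infinite play. These are the deterministic graphical games of Washburn \cite{Washburn}.

Andersson, Hansen, Miltersen and S{\o}rensen \cite{AHMS} studied comparison-based algorithms for such games with $n$ terminals and $m$ arcs. They distinguish \emph{strong} solutions, which are optimal from every position, from \emph{weak} solutions, which are Nash equilibria for one starting position. Strong solutions take $\Theta(n\log n)$ comparisons, because a game can simulate a sorting network. Weak solutions take only $O(n)$ comparisons, by an algorithm of Paterson reported in \cite{AHMS}. It splits the payoffs at their median, solves the resulting win/lose game, and discards one half.

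The main question of \cite{AHMS} is whether linear \emph{time} is possible. Chechik et al.\ \cite{CKTZZ} claimed a positive answer for weak solutions, but Gorbachev \cite{Gorbachev} has given a counterexample to their algorithm. We do not address that question. We ask how far Paterson's bound on the number of comparisons can be extended.

\subsection{More Than Two Players}
Let there be $k$ players, each with his own payoff at every terminal. For $k=2$, an equilibrium in positional strategies exists by a theorem of Gurvich \cite{Gurvich}, and it can be computed in polynomial time from the two preference orders \cite{GN}. For $k=3$, positional equilibria may fail to exist when the graph has cycles \cite{BGMOV}. We therefore let strategies depend on the history. Then a pure equilibrium always exists: the players agree on a play and jointly punish the first player who leaves it \cite{TR}.

Such an equilibrium is easy to check. Once every player's payoffs have been split around his payoff from the agreed play, it remains to solve one win/lose game per player. As in the zero-sum case, the answer thus has a certificate of $O(n)$ comparisons for fixed $k$. This suggests the following question.

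\medskip\noindent
{\bf Main Problem.} \emph{Can a simple recursive game with a fixed number of players be weakly solved with $O(n)$ comparisons?}
\medskip

\noindent
Sorting gives an upper bound of $O(n\log n)$. We know of no better upper bound and of no superlinear lower bound in earlier work. The sorting argument of \cite{AHMS} does not apply, since an equilibrium reveals very little about the order of the payoffs.

\subsection{Our Results}
Throughout, the number $k$ of players is fixed and strategies are pure. Algorithms know the graph and are charged only for comparisons.

\subsubsection*{Deterministic Algorithms.}
The answer to the main problem is negative. For $k\ge3$, a deterministic algorithm needs $\Theta(n\log n)$ comparisons (Theorem~\ref{thm:det}). For acyclic games the tight bound is $\Theta(\min\{m,n\log n\})$, so one cannot beat the better of backward induction and sorting.

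\subsubsection*{Randomized Algorithms.}
Randomization avoids sorting, but does not restore linearity. For $k\ge3$, every randomized algorithm with error probability at most $1/3$ needs $\Omega(n\log\log n)$ expected comparisons (Theorem~\ref{thm:rand}). Conversely, for every fixed $k$, a Las Vegas algorithm finds an equilibrium with $O(n\log\log n)$ expected comparisons, on graphs of any size and with cycles allowed (Theorem~\ref{thm:alg}).

Both lower bounds use the same acyclic three-player games, which have $O(n\log n)$ arcs. They apply even to the task of naming the terminal of some equilibrium. In particular, they apply to positional equilibria. For two players with arbitrary payoffs, our upper bounds hold but our lower bounds do not, and we leave that case open.

\subsubsection*{Techniques.}
The hard games make every equilibrium identify the end of a hidden path of pointers. Each pointer is stored in the ranks of one known number among the unknown payoffs. The game reads these ranks with the sorting network gadget of \cite{AHMS}.

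The underlying pointer problem is of the kind used in lower bounds for local search \cite{Aldous,LTT}. We transfer its hardness to comparisons by a simulation in the spirit of lifting theorems \cite{RM}. The simulation moves keys down a binary tree, as adversaries for sorting do \cite{AK}. The algorithm follows Aldous's plan of sampling and then improving locally \cite{Aldous}, and we analyze it with the sunflower lemma \cite{ER}.

\section{Preliminaries}
Logarithms are to base 2.

\begin{definition}
A \emph{$k$-player simple recursive game (SRG)} is a finite digraph with a starting position $v_0$. Every position is either a terminal, or has outgoing arcs and belongs to one of the players $1,\dots,k$. The \emph{outcomes} are the terminals and infinite play. Player $i$ receives $u_i(z)\in\mathbf{R}$ from outcome $z$, and infinite play pays $0$ to everybody.\qed
\end{definition}

A \emph{strategy} of a player selects an arc after every history that ends at one of his positions. A profile of strategies is an \emph{equilibrium} if no player gains by changing his own strategy. The play that it generates from $v_0$ is an \emph{equilibrium play}. To \emph{weakly solve} a game is to find an equilibrium. A \emph{comparison} is between any two payoffs, possibly of different players, or between a payoff and $0$.

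\begin{definition}
$\Val_i(v)$ is the value of position $v$ in the zero-sum SRG with payoffs $u_i$ in which player $i$ is Max and all other players together are Min.\qed
\end{definition}

We use the following facts from \cite{AHMS}. In a zero-sum SRG, both players have positional strategies that are optimal from every position. Once the payoffs are sorted, such strategies can be found without further comparisons. Moreover,
\begin{equation}\label{eq:force}
\Val_i(v)\ge u_i(z)\iff i\text{ can force an outcome in }\{z':u_i(z')\ge u_i(z)\}\text{ from }v.
\end{equation}
The right-hand side depends only on the graph and on the displayed set. It is decided by retrograde analysis.

The next two lemmas are standard; see \cite{TR} for the idea.

\begin{lemma}\label{lem:char}
A play $\pi$ from $v_0$ is an equilibrium play if and only if $u_i(\pi)\ge\Val_i(v)$ for every player $i$ and every position $v$ on $\pi$.
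\end{lemma}
\begin{proof}
If the inequality fails, player $i$ gains by following $\pi$ up to $v$ and then playing optimally as Max. Conversely, let everybody follow $\pi$. If $i$ is the first to leave it, at a position $v$, let the others switch to Min's optimal strategy in the zero-sum game of $i$. Then $i$ receives at most $\Val_i(v)$.\qed
\end{proof}

\begin{remark}
Given $\pi$, we can find for each $i$ the outcomes that pay him more than $\pi$, using $kn$ comparisons in all. These sets suffice to test the condition and to construct the punishments. So weakly solving a game amounts to finding an equilibrium play.
\end{remark}

\begin{lemma}\label{lem:mono}
From every position there is a play $\pi$ along which every $\Val_i$ is nondecreasing, and such that $u_i(\pi)\ge\Val_i(v)$ for all $i$ and all $v$ on $\pi$.
\end{lemma}
\begin{proof}
Let each player $i$ use a positional strategy that is optimal for Max from every position of his zero-sum game. This guarantees him $\Val_i(v)$ for every $v$ on the play. His own moves preserve $\Val_i$, and no move from a position of Min can decrease it.\qed
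\end{proof}

\begin{corollary}\label{cor:sort}
A $k$-player SRG can be weakly solved deterministically with $O(kn\log n)$ comparisons.
\end{corollary}
\begin{proof}
Sort the payoffs of every player, and take the play of Lemma~\ref{lem:mono} from $v_0$.\qed
\end{proof}

\section{Hard Games}
Let $T$ be a large power of two, and let $N=T^4$. In this section, and in the lower bound proofs, $o(1)$ refers to $T\to\infty$.

\subsection{The Construction}
A \emph{pointer map} is a function $p:\{1,\dots,T\}\to\{0,\dots,T\}$ such that $p(1)\ne0$ and, for every $t$, either $p(t)=0$ or $p(t)>t$. A \emph{solution} of $p$ is a pair $(s,t)$ with $p(s)=t\ne0$ and $p(t)=0$.

The unknown payoffs are two families $X$ and $Y$ of $TN$ real numbers each, called \emph{keys}. Let
\[
I_t=(t-\tfrac12,\,t-\tfrac14)\cup(t+\tfrac14,\,t+\tfrac12).
\]
The keys \emph{encode} $p$ if the following holds for every $t$. Exactly $N$ keys of each family lie in $I_t$. Among these, $N/2+p(t)$ keys of $X$ and $N/2-p(t)$ keys of $Y$ exceed $t$.

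Write $X_r$ and $Y_r$ for the $r$-th largest keys of the two families, and put $h(s)=(T-s)N+N/2$. If the keys encode $p$, then $X_{h(s)+t}>s$ exactly when $p(s)\ge t$, and $Y_{h(s)-t}>s$ exactly when $p(s)\le t$. No key is within $1/4$ of an integer. Hence, for $1\le s<t\le T$, the number
\begin{equation}\label{eq:w}
w(s,t)=\min\{s+\tfrac18,\ X_{h(s)+t},\ Y_{h(s)-t}\}
\end{equation}
equals $s+\frac18$ if $p(s)=t$, and is less than $s$ otherwise.

In the game, players 1 and 2 take turns making increasing offers. A player who is offered $s$ may accept it or answer with an offer $t>s$. If the answer is accepted, he is left to play a zero-sum game of value $w(s,t)$ against player 3. So he gains from answering only if he follows the pointer at $s$.

\begin{definition}\label{def:game}
The three-player game $\Gamma_T$ has the following parts for each $i\in\{1,2\}$. Here $j=3-i$, and $[a,b]_i$ denotes a terminal that pays $a$ to $i$, $b$ to $j$, and $-a$ to player $3$.
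\begin{enumerate}
\item For each family, there is a terminal $[x,2T]_i$ for every key $x$, and a sorting network with these terminals as inputs. Each comparator is represented by a position of $i$ (its larger output) and a position of $3$ (its smaller output). Both have arcs to the two inputs of the comparator. The outputs of rank $r$ from the top are called $X^i_r$ and $Y^i_r$.
\item For $1\le s<t\le T$, there is a position $C^i_{s,t}$ of player $3$. It has arcs to $X^i_{h(s)+t}$, to $Y^i_{h(s)-t}$, and to a terminal $H^i_{s,t}=[s+\frac18,t]_i$.
\item For $1\le s<t\le T$, there is a position $D^i_{s,t}$ of player $j$. It has an arc to $C^i_{s,t}$ (\emph{accepting}), and an arc to $D^j_{t,r}$ for every $r$ with $t<r\le T$.
\end{enumerate}
The starting position belongs to player $1$ and has arcs to $D^1_{1,t}$ for $2\le t\le T$.\qed
\end{definition}

The game is acyclic and has $n=4TN+T(T-1)=\Theta(T^5)$ terminals. With the sorting networks of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}, it has $O(n\log n)$ arcs.

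\begin{lemma}\label{lem:game}
If the keys encode $p$, then every equilibrium play of $\Gamma_T$ ends at a terminal $H^i_{s,t}$ such that $(s,t)$ is a solution of $p$.
\end{lemma}
\begin{proof}
We first establish three facts.
\begin{enumerate}
\item[(a)] $\Val_i(C^i_{s,t})=-\Val_3(C^i_{s,t})=w(s,t)$. From $C^i_{s,t}$ on, only $i$ and $3$ move, and their payoffs are opposite. In this zero-sum game the positions $X^i_r$ and $Y^i_r$ have values $X_r$ and $Y_r$.
\item[(b)] $\Val_j(D^i_{s,t})\ge t$. Player $j$ can accept, and every terminal reachable from $C^i_{s,t}$ pays him $t$ or $2T$.
\item[(c)] If $p(s)=t$, then $\Val_i(D^i_{s,t})\ge s+\frac18$. This bound holds at the successor $C^i_{s,t}$ by (a), and at every successor $D^j_{t,r}$ by (b) with $i$ and $j$ exchanged.
\end{enumerate}
Consider an equilibrium play. It contains an accepting move, say at $D^i_{s,t}$, and ends at some terminal $z$.

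The position before $D^i_{s,t}$ has $\Val_i\ge s$. Indeed, if it is $D^j_{r,s}$ for some $r$, this is (b). Otherwise it is the starting position and $i=s=1$. There player 1 can move to $D^1_{1,p(1)}$, and (c) applies. By Lemma~\ref{lem:char}, $u_i(z)\ge s$.

Lemma~\ref{lem:char} for player 3 at $C^i_{s,t}$ gives $-u_i(z)=u_3(z)\ge-w(s,t)$. Thus
\[
s\le u_i(z)\le w(s,t).
\]
By (\ref{eq:w}), $p(s)=t$. Since no key lies in $[s,s+\frac18]$, we also have $z=H^i_{s,t}$, and so $u_j(z)=t$.

Finally, suppose that $p(t)=r\ne0$. Then (c) gives $\Val_j(D^i_{s,t})\ge\Val_j(D^j_{t,r})\ge t+\frac18$, contrary to Lemma~\ref{lem:char}. So $p(t)=0$.\qed
\end{proof}

\subsection{Answering Comparisons}\label{sec:answer}
Call $t$ and $t+\frac18$ the \emph{markers} of $t$. Up to a known sign, every payoff of $\Gamma_T$ is a key, a marker, or $2T$. So we may assume that every comparison is between two different keys or between a key and a marker. All other answers are known in advance.

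We answer comparisons using a complete binary tree with leaves $1,\dots,T$ from left to right. An \emph{assignment} maps every key to a leaf. It is \emph{balanced} if each leaf receives $N$ keys of each family. Every leaf $t$ has one \emph{list} per family, consisting of $N$ numbers in $I_t$.

The markers of $t$ sit at leaf $t$, and all keys start at the root. To \emph{push} a key is to move it one step towards its assigned leaf. The $r$-th key of a family to arrive at a leaf takes as its value the $r$-th entry of the corresponding list. A comparison is answered as follows.
\begin{enumerate}
\item If the operands are at the same leaf, compare their values.
\item If they are at different nodes, neither an ancestor of the other, the operand further to the left is smaller.
\item Otherwise, push the operand closer to the root (the first operand, if they share a node), and start again.
\end{enumerate}
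Suppose the assignment is balanced. When the algorithm stops, we can push all remaining keys to their leaves, and we obtain an input that agrees with all answers.

The first $N/4$ entries of a list form its \emph{head}. A leaf is \emph{opened} when an entry beyond the head of one of its lists is first needed. An opened leaf therefore contains more than $N/4$ keys. The next lemma limits the number of leaves that an algorithm can open, and how widely they can be spread.

\begin{lemma}\label{lem:push}
Let $Q\ge N$, and let $W<T$ be a power of two. Run a deterministic algorithm for at most $Q$ comparisons, with a uniformly random balanced assignment. Suppose that each list entry is determined by the run up to the moment when it is used, together with random choices independent of the assignment. Then, with probability $1-o(1)$, both of the following hold.
\begin{enumerate}
\item[(a)] There are at most $8Q$ pushes.
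\item[(b)] For every opened leaf, more than $NW/8$ keys have reached its ancestor at height $\log W$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let the keys be assigned to independent uniform leaves. If a list of leaf $t$ runs out, continue it with copies of $t+\frac13$. Given the past, the direction of each push is now a fair coin.

Call a push \emph{plain} if the operands are at different nodes just before it. Every other push is immediately followed by a plain one. With probability $1/2$, a plain push moves the key off the path to the other operand. We then call it \emph{separating}. A comparison has at most one separating push. So if (a) fails, there are more than $4Q$ plain pushes, and at most $Q$ of the first $4Q$ are separating. By Hoeffding's inequality, this has probability at most $e^{-Q/2}$.

For (b), fix a leaf $t$ and its ancestor $\nu$ at height $\log W$. Until a key reaches $\nu$, the run does not depend on where below $\nu$ that key is assigned. Hence the successive keys that reach $\nu$ are assigned to independent uniform leaves below it. If (b) fails for $t$, more than $N/4$ of the first at most $NW/8$ of these keys are assigned to $t$. The expected number is at most $N/8$, so by the Chernoff bound this has probability at most $e^{-N/24}$.

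It remains to condition on the assignment being balanced. For one family, the vector of leaf counts has at most $(TN+1)^T$ possible values, and the balanced vector is the most likely. The conditional failure probability is therefore at most
\[
(TN+1)^{2T}\bigl(e^{-Q/2}+Te^{-N/24}\bigr).
\]
This is $o(1)$, because $Q\ge N=T^4$.\qed
\end{proof}

\section{Solving Games with Three or More Players}
The lower bounds below are proved for $\Gamma_T$. They extend to all large $n$ by taking the largest $\Gamma_T$ with at most $n$ terminals. They extend to $k>3$ by adding players who own no positions.

\subsection{Deterministically}
We choose the pointers during the run, so that the path always continues to a leaf that the algorithm has not opened.

\paragraph{Adversary.}
Fill the heads of leaf $t$ with numbers smaller than $t$. Call the smallest unopened leaf the \emph{tip}. When a leaf $t$ is opened, do the following.
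\begin{enumerate}
\item If $t$ was the tip and some leaf is still unopened, let $p(t)$ be the new tip. Otherwise let $p(t)=0$.
\item Complete the two lists of $t$ so that they encode $p(t)$. This is possible since $N/2-T\ge N/4$.
\end{enumerate}

\paragraph{Analysis.}
As long as a tip exists, the nonzero pointers form a path from $1$ to the tip. Suppose that the algorithm stops while the tip $s$ and two further leaves $t'$ and $t''$ are unopened. We may set $p(s)$ to either $t'$ or $t''$, and set $p=0$ on all other unopened leaves. Both choices extend to inputs that agree with all answers. Their unique solutions are $(s,t')$ and $(s,t'')$. By Lemma~\ref{lem:game}, the algorithm is wrong on at least one of them.

A correct algorithm thus opens at least $T-2$ leaves, for every balanced assignment. This takes at least $(T-2)(N/4)\log T$ pushes. If the algorithm never makes more than $Q\ge N$ comparisons, then by Lemma~\ref{lem:push}(a) some balanced assignment causes at most $8Q$ pushes. Hence
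\[
Q\ge\frac{(T-2)N\log T}{32}=\Omega(n\log n).
\]
Together with Corollary~\ref{cor:sort}, this proves the following.

\begin{theorem}\label{thm:det}
For every fixed $k\ge3$, weakly solving $k$-player SRGs with at most $n$ terminals deterministically takes $\Theta(n\log n)$ comparisons in the worst case. The lower bound holds for acyclic games with $O(n\log n)$ arcs, even if only the outcome of an equilibrium is required.\qed
\end{theorem}

\begin{corollary}
For every fixed $k\ge3$, the deterministic comparison complexity of weakly solving acyclic $k$-player SRGs with at most $n$ terminals and at most $m\ge n$ arcs is $\Theta(\min\{m,n\log n\})$.
\end{corollary}
\begin{proof}
Backward induction uses at most $m$ comparisons. For the lower bound, take the largest $\Gamma_T$ that respects both limits.\qed
\end{proof}

\subsection{With Randomization}
A randomized algorithm can find a long path by sampling. For the lower bound we therefore use a short path. Following it requires splitting the keys in many widely separated places, and guessing a later point of it costs even more.

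\subsubsection*{$\Omega(n\log\log n)$ Comparisons Are Necessary.}
Let $S$ be the largest power of two not exceeding $\sqrt{\log T}$, and let $W=T/S$. The leaves split into $S$ consecutive \emph{layers} of $W$ leaves, each forming a subtree. Put
\[
Q=\frac{TN\log S}{128}=\Theta(n\log\log n).
\]

\paragraph{Distribution.}
Let $t_1=1$. For $2\le a\le S$, choose $t_a$ independently and uniformly in layer $a$. Set $p(t_a)=t_{a+1}$ for $a<S$, and $p=0$ elsewhere. The unique solution is $(t_{S-1},t_S)$.

Choose a uniformly random balanced assignment. For each leaf $t$ and each family, choose uniformly which of its $N$ keys exceed $t$, subject to encoding $p(t)$. Finally, choose every key uniformly in the appropriate half of $I_t$.

This distribution is produced by the procedure of Section~\ref{sec:answer} if the lists are drawn independently in the same way. Indeed, the entries of a list are exchangeable, and the recipient of each entry is determined before that entry is revealed. So the order of arrival does not affect the distribution of the input.

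\paragraph{Analysis.}
Consider a deterministic algorithm that makes at most $Q$ comparisons. We show that it finds the solution with probability $o(1)$.

We first make the heads independent of $p$. In the \emph{modified experiment}, each head is drawn as if $p(t)$ were $0$. The rest of the list is then drawn from its true conditional distribution, given the head and $p(t)$.

To compare the two experiments, suppose that $r<N/4$ entries of a list have been drawn, and that $r_+$ of them exceed $t$. In the modified experiment, the next entry exceeds $t$ with probability
\[
\beta=\frac{N/2-r_+}{N-r}\in[\tfrac13,\tfrac23].
\]
The true probability differs from $\beta$ by $p(t)/(N-r)\le4T/(3N)$. The Kullback--Leibler divergence of the true draw from the modified draw, in nats, is at most the $\chi^2$ divergence. That is at most
\[
\frac{(4T/(3N))^2}{\beta(1-\beta)}\le\frac{8T^2}{N^2}.
\]
There are $2T$ heads with $N/4$ entries each, so by the chain rule the total divergence is at most $4T^3/N=4/T$. By Pinsker's inequality, the experiments have total variation distance at most $\sqrt{2/T}$. It suffices to analyze the modified one.

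In the modified experiment, the run depends on $p$ only through its values at the opened leaves. We may thus view the run as a randomized algorithm that \emph{queries} $p(t)$ when it opens $t$.

By Lemma~\ref{lem:push}, with probability $1-o(1)$ there are at most $TN(\log S)/16$ pushes and statement (b) holds. An opened leaf accounts for at least $(N/4)\log T$ pushes. A layer containing an opened leaf accounts for at least $(NW/8)\log S$ pushes. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:limits}
\text{at most }R=\frac{T\log S}{4\log T}\text{ leaves are queried, in at most }S/2\text{ layers.}
\end{equation}
Note that $R/W=S\log S/(4\log T)=o(1)$.

Count the first coordinate of the reported solution as one last query. For $2\le a\le S-1$, call a query to $t_a$ \emph{lucky} if $t_{a-1}$ has not been queried before. If the report is correct and no query is lucky, then $t_{S-2},\dots,t_1$ were all queried before the report. They lie in $S-2>S/2$ layers, so (\ref{eq:limits}) fails.

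Before the first lucky query, the answers determine an initial part $t_1,\dots,t_a$ of the path. About each $t_b$ with $a<b\le S-1$, they say only that it has not been queried. So $t_b$ is uniform on the unqueried leaves of its layer. The probability that one of the first $R+1$ queries is lucky is therefore at most $(R+1)/(W-R)=o(1)$. This proves that the algorithm succeeds with probability $o(1)$.

Now take a randomized algorithm with error probability at most $1/3$ and expected cost at most $Q/3$ on every input. Stop it after $Q$ comparisons. By Markov's inequality it still succeeds with probability at least $1/3$, and so does some fixed choice of its random bits on our distribution. By Lemma~\ref{lem:game}, this is a contradiction for large $T$.

\begin{theorem}\label{thm:rand}
For every fixed $k\ge3$, a randomized algorithm that weakly solves $k$-player SRGs with at most $n$ terminals, with error probability at most $1/3$, needs $\Omega(n\log\log n)$ expected comparisons in the worst case. This holds for acyclic games with $O(n\log n)$ arcs, even if only the outcome of an equilibrium is required.\qed
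\end{theorem}

\subsubsection*{$O(n\log\log n)$ Comparisons Are Sufficient.}
We return to arbitrary $k$-player SRGs, possibly with cycles. We break ties in a fixed way, so that each $u_i$ is injective on the $n+1$ outcomes. An equilibrium for the refined preferences is also an equilibrium for the original ones. Assume that $n$ is large in terms of $k$, and put
\[
\ell=\lceil\log n\rceil,\qquad q=2\ell^{k+1},\qquad K=k!\,q^k\ell .
\]

For each player, we split the outcomes into $K$ \emph{blocks} of nearly equal size that are consecutive in his order. The blocks are numbered from worst to best. A \emph{cell} consists of one block for each player. The cell of a position $v$ consists of the blocks containing $\Val_1(v),\dots,\Val_k(v)$. By (\ref{eq:force}), the split determines the cell of every position.

Let $\prec$ be the lexicographic order on cells; it extends the coordinatewise order. A cell is \emph{sorted} if its $k$ blocks have been sorted.

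\begin{definition}
A position $v$ is a \emph{record} if there is a path from $v_0$ to $v$ such that $\Val_i(w)\le\Val_i(v)$ for all $i$ and all $w$ on the path. A cell is \emph{good} if it is the cell of a record.\qed
\end{definition}

The starting position is a record. The following lemma provides the local improvement step.

\begin{lemma}\label{lem:step}
Given a sorted cell $c$, we can decide without further comparisons whether it is good. If it is, we can also find either an equilibrium play or a good cell $c'\succ c$.
\end{lemma}
\begin{proof}
By (\ref{eq:force}), we know exactly every value that lies in a sorted block. So for every position $v$ in $c$ and every $i$, we know how $\Val_i(v)$ compares with $0$ and with $\Val_i(w)$, for all positions $w$. A graph search then tells whether $v$ is a record.

Let $v$ be a record in $c$. Call an arc \emph{ascending} if no $\Val_i$ decreases along it. Explore the graph from $v$, using only ascending arcs whose tails lie in $c$. Every position reached is a record. If one of them has a cell $c'\ne c$, then $c'$ is good and $c'\succ c$.

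Otherwise, the play from $v$ given by Lemma~\ref{lem:mono} stays in the explored subgraph. So this subgraph contains a terminal, or a cycle on which all values are at most $0$. Follow the path that makes $v$ a record. Then continue in the subgraph to the terminal, or to the cycle and around it forever. By Lemma~\ref{lem:char}, this is an equilibrium play.\qed
\end{proof}

\paragraph{Algorithm.}
\begin{enumerate}
\item Form the blocks of every player by repeated selection \cite{BFPRT}.
\item Select each of the $kK$ blocks independently with probability $1/\ell$. Sort the selected blocks and the cell of $v_0$.
\item Apply Lemma~\ref{lem:step} to the $\prec$-largest sorted good cell. If this gives an equilibrium play, output it. Otherwise sort the cell $c'$ that it gives, and repeat this step.
\end{enumerate}

\paragraph{Analysis.}
Every cell returned in step 3 is good, and is $\prec$-larger than all good cells that are sorted at that moment. In particular, the algorithm terminates, and its output is correct.

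To bound the number of iterations, regard a cell as a set of $k$ blocks. A \emph{sunflower} with \emph{core} $B$ is a family of sets in which any two members intersect exactly in $B$. Its \emph{petals} are the members with $B$ removed. Erd\H{o}s and Rado \cite{ER} proved that every family of more than $k!\,q^k$ sets of size $k$ contains a sunflower with $q+1$ members.

\begin{lemma}\label{lem:sun}
With probability at least $1-(K+1)^ke^{-2\ell}$, step 3 returns at most $k!\,q^k$ cells.
\end{lemma}
\begin{proof}
Consider each set $B$ of blocks that is the core of a sunflower of $q$ good cells. There are at most $(K+1)^k$ such sets. Among these sunflowers with core $B$, fix one whose $\prec$-smallest cell is as large as possible, and call it $F_B$. This choice depends only on the input.

The petals of $F_B$ are disjoint, and each has at most $k$ blocks. So the probability that none of them is entirely selected in step 2 is at most $(1-\ell^{-k})^q\le e^{-2\ell}$. With the probability stated in the lemma, every $F_B$ has an entirely selected petal. Assume that this is the case.

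Suppose that more than $k!\,q^k$ cells are returned. Then some of them form a sunflower $c_0\prec c_1\prec\dots\prec c_q$, returned in this order. Let $B$ be its core. Since $c_1,\dots,c_q$ was a candidate for $F_B$, every cell of $F_B$ is at least $c_1$ in the order $\prec$.

Once $c_0$ has been sorted, all blocks of $B$ are sorted. Hence the cell of $F_B$ with the selected petal is sorted, too. It is good and at least $c_1$, so $c_1$ cannot be returned afterwards. This is a contradiction.\qed
\end{proof}

Step 1 uses $O(kn\log K)$ comparisons, which is $O(n\log\log n)$ for fixed $k$. Sorting one block takes $O(n\ell/K)$ comparisons. Step 2 sorts at most $kK/\ell+k$ blocks in expectation, and so costs $O(kn)$.

In the event of Lemma~\ref{lem:sun}, step 3 sorts at most $k\cdot k!\,q^k=kK/\ell$ blocks, which also costs $O(kn)$. The opposite event has probability $o(1/n)$, and even sorting all blocks costs only $O(kn\log n)$. This proves our last theorem.

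\begin{theorem}\label{thm:alg}
For every fixed $k$, a $k$-player SRG with $n$ terminals can be weakly solved, in strategies that may depend on the history, by a Las Vegas algorithm that uses $O(n\log\log n)$ expected comparisons. For $k\ge3$ this is optimal up to a constant factor, by Theorem~\ref{thm:rand}.\qed
\end{theorem}

\begin{thebibliography}{99}
\bibitem{AKS} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3:1--19, 1983.
\bibitem{Aldous} D.~Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Annals of Probability}, 11:403--413, 1983.
\bibitem{AHMS} D.~Andersson, K.~A. Hansen, P.~B. Miltersen, and T.~B. S{\o}rensen. Simple recursive games. arXiv preprint, November 2007. Journal version: Deterministic graphical games revisited. \emph{Journal of Logic and Computation}, 22(2):165--178, 2012.
\bibitem{AK} M.~J. Atallah and S.~R. Kosaraju. An adversary-based lower bound for sorting. \emph{Information Processing Letters}, 13:55--57, 1981.
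\bibitem{BFPRT} M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan. Time bounds for selection. \emph{Journal of Computer and System Sciences}, 7:448--461, 1973.
\bibitem{BGMOV} E.~Boros, V.~Gurvich, M.~Milani\v{c}, V.~Oudalov, and J.~Vi\v{c}i\v{c}. A three-person deterministic graphical game without Nash equilibria. arXiv:1610.07701, 2016.
\bibitem{CKTZZ} S.~Chechik, H.~Kaplan, M.~Thorup, O.~Zamir, and U.~Zwick. Bottleneck paths and trees and deterministic graphical games. In \emph{Proc.\ STACS}, pages 27:1--27:13, 2016.
\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35:85--90, 1960.
\bibitem{Gorbachev} E.~Gorbachev. Bottleneck paths reduce to deterministic graphical games and a counterexample to a claimed linear-time algorithm. arXiv:2608.04279, 2026.
\bibitem{Gurvich} V.~Gurvich. Equilibrium in pure strategies. \emph{Soviet Mathematics Doklady}, 38:597--602, 1989.
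\bibitem{GN} V.~Gurvich and M.~Naumova. Computing lexicographically safe Nash equilibria in finite two-person games with tight game forms given by oracles. arXiv:2108.05469, 2021.
\bibitem{LTT} D.~C. Llewellyn, C.~Tovey, and M.~Trick. Local optimization on graphs. \emph{Discrete Applied Mathematics}, 23:157--178, 1989.
\bibitem{RM} R.~Raz and P.~McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica}, 19:403--435, 1999.
\bibitem{TR} F.~Thuijsman and T.~E.~S. Raghavan. Perfect information stochastic games and related classes. \emph{International Journal of Game Theory}, 26:403--408, 1997.
\bibitem{Washburn} A.~Washburn. Deterministic graphical games. \emph{Journal of Mathematical Analysis and Applications}, 153:84--96, 1990.
\end{thebibliography}
\end{document}
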